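# HOW MUCH POISON TRAPS A ROBUST AUTOENCODER?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The RVFR defense for vertical federated learning learns a feature subspace with a Robust AutoEncoder whose latent layer carries an $\ell_{2,1}$ penalty. For linear networks, the global minimum recovers an $r$-dimensional incoherent subspace even if a fraction of order $1/r$ of the instances is poisoned. Training, however, is a local search. We determine how much poison is needed to create a spurious local minimum. Under the hypotheses of the global guarantee, one poisoned instance can suffice, and withstanding $m$ of them takes exactly $m$ extra latent units. For Gaussian features with any covariance, latent width $r\le k\le 2r-2$ and a suitably scaled penalty, the critical fraction is $\min\{1/r,\ ((k-r+1)/r)^{3/2}\}$ up to logarithmic factors. It is therefore $r^{-3/2}$ at the prescribed width $k=r$, and about $r^{1/3}$ extra units are necessary and sufficient to restore $1/r$.

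## 1 INTRODUCTION

In vertical federated learning, several agents embed different features of the same instances, and a server predicts from the concatenated embeddings. RVFR (Anonymous) protects the server in two steps. It first learns the subspace of clean embeddings from partly poisoned data, and then uses that subspace to purify each input. The guarantees for the second step assume that the first has succeeded.

The first step trains an AutoEncoder that pays for the norm of each latent unit and the norm of each residual. Theorem 2 of RVFR justifies this design for linear networks with orthonormal weights: the global minimum coincides with that of Outlier Pursuit (Xu et al., 2012). But Outlier Pursuit is convex and the AutoEncoder is not. An attacker who cannot move the global minimum might still create another minimum. We therefore ask: *How many poisoned instances does it take to create a spurious local minimum? How many extra latent units does it take to prevent one?*

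**Technical Contributions.** Suppose there are $n$ clean and $m=\beta n$ poisoned instances. Let the clean subspace have dimension $r$, the latent layer have width $k$, and the residuals have weight $\lambda=\Lambda/\sqrt n$.

- Under incoherence alone, the width that excludes spurious minima is exactly $r+m$ (Theorem 2).
- For Gaussian features, with $\Lambda^2\gtrsim r$ and $r\le k\le 2r-2$, we prove bounds that match up to logarithms (Theorems 3 and 4). The critical value of $\beta$ is
$$\min\left\{\frac1{\Lambda^2},\ \frac{(k-r+1)^{3/2}}{\Lambda^3}\right\}.\tag{1}$$
It does not depend on the ambient dimension or the condition number, and the poisoned columns may be arbitrarily large.
- At $k=r$, the value of $\lambda$ prescribed by the global theory admits spurious minima for all sufficiently small $\beta$ and large $n$. A smaller $\lambda$ removes them.

## 2 RELATED WORK

**Robust subspace recovery.** Zhou & Paffenroth (2017) introduced the Robust AutoEncoder on which RVFR builds, and RVFR added the latent penalty. Convex programming (Xu et al., 2012) and thresholding (Cherapanamjeri et al., 2017) both tolerate an outlier fraction of order $1/r$ on incoherent data. The closest nonconvex results concern the sum of distances to a subspace. Maunu et al. (2019) exclude other minima in a neighborhood of the truth. Lerman et al. (2025) prove global convergence of a reweighting method that smooths the objective dynamically, under conditions comparing inlier spread with outlier alignment. We treat all local minima of one fixed objective, and show where the guarantee ends.

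**Landscapes of low-rank models.** With squared loss, linear autoencoders have no spurious minima (Baldi & Hornik, 1989; Kunin et al., 2019). For smooth losses with a nuclear norm penalty, Ouyang et al. (2025) and McRae & Zhang (2026) give sharp conditions on the search rank under restricted isometry. Our loss is not smooth and has no such property. Ge et al. (2017), Fattahi & Sojoudi (2020) and Gong et al. (2026) study corrupted entries rather than corrupted columns. We know of no earlier threshold for the objective considered here.

**Borrowed ideas.** The use of spare rank to certify optimality goes back to Burer & Monteiro (2003). Exactly fitted points are a familiar obstacle for least absolute deviation methods (see Lerman et al., 2025), and our attacks exploit them. Lemma 4 was suggested by the fact that Cauchy-like matrices have large numerical rank only when their nodes span many scales (Beckermann & Townsend, 2017).

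## 3 PRELIMINARIES

The server holds $H=[h_j]\in\mathbb R^{d\times(n+m)}$. The $n$ clean columns, indexed by $\mathcal I$, span a subspace $\mathcal A$ of dimension $r$. The $m$ poisoned columns are indexed by $\mathcal O$. We write $\beta=m/n$ and $\Lambda=\lambda\sqrt n$, so that $m\lambda^2=\beta\Lambda^2$. Unmarked norms are Euclidean or operator norms.

The leverage of a clean column is $h_j^T(H_{\mathcal I}H_{\mathcal I}^T)^+h_j$. The incoherence $\mu$ is $n/r$ times the largest leverage. Outlier Pursuit minimizes, over $L=[l_j]$,
$$F(L)=\|L\|_*+\lambda\sum_j\|h_j-l_j\|.\tag{2}$$

**Theorem 1.** (Global recovery; Xu et al., 2012) If $\beta\le 9/(121\mu r)$ and $\lambda=3/(7\sqrt m)$, every minimizer of $F$ has column space $\mathcal A$.

## 4 LOCAL TRAINING OF THE ROBUST AUTOENCODER

### 4.1 Training Objective

We study Eq. 7 of RVFR in the linear, orthonormal setting of its Theorem 2, but allow any width $r\le k\le d$. A *configuration* consists of an encoder $W\in\mathbb R^{k\times d}$ with orthonormal rows and latent codes $Z\in\mathbb R^{k\times(n+m)}$. Its output is $L=W^TZ$, and its cost is
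$$J(W,Z)=\sum_{i=1}^k\|Z_{i,:}\|+\lambda\sum_j\|h_j-l_j\|.\tag{3}$$
As observed in RVFR, $J(W,Z)\ge F(L)$, with equality when the rows of $W$ are left singular vectors of $L$. A configuration *recovers* $\mathcal A$ if $L$ has column space $\mathcal A$.

Unit $i$ is *dead* if $Z_{i,:}=0$. A dead unit pointing away from the data can cause a trivial local minimum, but it can be redirected without changing $L$ or $J$. We therefore call a configuration *stable* if it is a local minimizer of $J$ for every orthonormal choice of its dead rows of $W$. A *trap* is a stable configuration that is not a global minimizer. The traps we construct have no dead units.

### 4.2 Threat Model

The attacker sees the clean columns, $k$ and $\lambda$, and then chooses the poisoned columns freely, as in Theorem 1. We consider two models for the clean columns. Throughout, $p=k-r+1$.

**Model A (incoherent features).** The clean columns are arbitrary subject to $\beta\le 9/(121\mu r)$.

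**Model B (Gaussian features).** The clean columns are $h_j=\Gamma g_j$, where $\Gamma\in\mathbb R^{d\times r}$ has rank $r$ and the $g_j\sim N(0,I_r)$ are independent. We assume $2\le r\le k\le 2r-2$, $d>k$ and $\Lambda^2\ge C_0r$, where $C_0$ is a sufficiently large absolute constant.

## 5 THEORETICAL ANALYSIS

We begin with the hypotheses of the global guarantee, and then turn to Gaussian features.

**Theorem 2.** (Exact width under Model A)

(a) For any $H$ and $\lambda>0$, if $k\ge\operatorname{rank}H$, then the output of every stable configuration minimizes $F$. In particular, there are no traps when $k\ge r+m$.

(b) Let $2\le r\le k<r+m$, $d>k$ and $0<\lambda<1/\sqrt m$. There are data with $\beta\mu r$ arbitrarily small for which every global minimizer recovers $\mathcal A$, but some trap has column space orthogonal to a nonzero vector of $\mathcal A$.

The proof is in Appendix A.2. The data in (b) have residuals at widely separated scales, and each scale keeps one latent unit alive. Gaussian features offer only a limited range of scales, which leads to a much better guarantee.

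**Theorem 3.** (No traps under Model B) With probability at least $1-C_0\Lambda^{10}/n$, the following holds for every choice of poisoned columns. If
$$\beta\le\min\left\{\frac1{4\Lambda^2},\ \frac{p^{3/2}}{26\,\Lambda^3(\log\Lambda)^{1/4}}\right\},$$
then every stable configuration is a global minimizer and recovers $\mathcal A$.

The proof is in Appendix A.3. Its core is a deterministic inequality: at a trap, the large and small clean residuals must differ by a factor of order $(p/m\lambda^2)^2$. For Gaussian features this factor is at most of order $\Lambda^2\sqrt{\log\Lambda}/p$.

**Theorem 4.** (Matching attack under Model B) Suppose that
$$64000\,\frac{p^{3/2}\log\Lambda}{\Lambda^3}\le\beta\le\frac1{2\Lambda^2}.$$
With probability at least $1-C_0\Lambda^{10}/n$, the attacker can choose the poisoned columns so that every global minimizer recovers $\mathcal A$, and yet a trap exists. This trap reproduces every poisoned column exactly and no clean column exactly. Its column space is orthogonal to a nonzero vector of $\mathcal A$.

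The proof is in Appendix A.4. A heuristic example with $r=k=2$ explains the exponent. Let the clean columns be $(g_1,g_2,0)$, and let the two units span the first and third axes. Tilt the first unit out of $\mathcal A$ by a small angle $\vartheta$. The second unit corrects this tilt on the roughly $\vartheta n$ instances with $|g_2|\lesssim\vartheta$. A unit repays its penalty once it serves $1/\lambda^2$ instances, so $\vartheta\approx\Lambda^{-2}$ keeps it alive. The clean data resist the tilt with strength about $\Lambda\vartheta\log(1/\vartheta)$, and the poisoned data can supply $\beta\Lambda^2$. These balance at $\beta\approx\Lambda^{-3}\log\Lambda$.

**Remark 1.** (The threshold) The first term in (1) is also necessary. Suppose $m\lambda^2>1$, and let every poisoned column equal $sf$ for a unit vector $f\perp\mathcal A$. Any output with columns in $\mathcal A$ costs at least $\lambda ms$. Reproducing only the poisoned columns costs $\sqrt m\,s+O(1)$, which is smaller for large $s$. Together with Theorems 3 and 4, this gives (1) up to logarithmic factors.

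**Remark 2.** (Choosing $\lambda$ and $k$) Within Model B, (1) is largest at $\Lambda^2=C_0r$, where it has order $\min\{1/r,(p/r)^{3/2}\}$. This gives the rates in the abstract.

The choice $\lambda=3/(7\sqrt m)$ of Theorem 1 instead gives $\Lambda^2=9/(49\beta)$. The critical value of $p$ is then $\beta^{-1/3}$ up to logarithms, so with this rule a smaller amount of poison calls for a wider network. At $k=r$, Theorem 4 applies for all sufficiently small $\beta$.

**Remark 3.** (Rank-constrained Outlier Pursuit) A local minimizer of $F$ among matrices of rank at most $k$ gives a stable configuration, because $J\ge F$. The outputs of our traps are such local minimizers (Lemma 2). Theorems 2–4 therefore also describe Outlier Pursuit under a rank constraint.

## 6 CONCLUSIONS

Far less poison is needed to create a bad local minimum of the Robust AutoEncoder than to move its global minimum. For Gaussian features, a suitable $\lambda$ and about $r^{1/3}$ extra latent units close the gap.

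Our two Gaussian bounds differ by a factor of order $(\log\Lambda)^{5/4}$, and we have not optimized the constants or the sample size. They do not cover $\Lambda^2<C_0r$ or $k>2r-2$. We prove that traps exist, but not that a particular optimizer reaches them. Nonlinear networks, and attackers confined to a few agents' coordinates, remain open.

## ETHICS STATEMENT

The attacks are mathematical constructions, and they come with parameter choices that provably prevent them.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. Theorems 2–4 are proved in the Appendix.

## REFERENCES

Anonymous. RVFR: Robust vertical federated learning via feature subspace recovery. Manuscript under double-blind review.

P. Baldi and K. Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.

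S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Programming*, 2003.

Y. Cherapanamjeri, P. Jain, and P. Netrapalli. Thresholding based efficient outlier robust PCA. arXiv:1702.05571, 2017.

S. Fattahi and S. Sojoudi. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR*, 2020.

R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.

P. Gong, L. Lai, and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

D. Kunin, J. Bloom, A. Goeva, and C. Seed. Loss landscapes of regularized linear autoencoders. *ICML*, 2019.

G. Lerman, K. Li, T. Maunu, and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.

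T. Maunu, T. Zhang, and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 2019.

A. McRae and R. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

W. Ouyang, T. K. Pong, and M.-C. Yue. Burer-Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 1992.

H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Trans. Inf. Theory*, 2012.

C. Zhou and R. Paffenroth. Anomaly detection with robust deep autoencoders. *KDD*, 2017.

## A APPENDIX

### A.1 Optimality Conditions

For a $d\times d$ matrix $\Sigma\succeq0$, let $\mathcal U$ be its range, $P$ the projector onto $\mathcal U$, and $P^\perp=I-P$. All the proofs use the following system in $\Sigma$, $Y=[y_j]$ and scalars $\tau_j\ge0$:
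$$h_j=(\Sigma+\tau_jI)y_j,\qquad \|y_j\|\le\lambda\ \text{ with equality if }\tau_j>0,\qquad YY^TP=P.\tag{4}$$
The associated output is $L=\Sigma Y$. Its $j$-th residual is $\tau_jy_j$, which has norm $\lambda\tau_j$. We write $F'(L;\Delta)$ for the one-sided directional derivative.

**Lemma 1.** Let $(W,Z)$ be stable, with output $L$, and put $\Sigma=(LL^T)^{1/2}$. Then $J(W,Z)=F(L)$, and:

(i) $F'(L;\Delta)\ge0$ whenever $\operatorname{rank}(P^\perp\Delta)\le k-\operatorname{rank}L$;

(ii) system (4) has a solution with this $\Sigma$ and with $\Sigma Y=L$.

*Proof.* Rotate two nonzero rows $z_1,z_2$ of $Z$, and the same rows of $W$, through an angle $\phi$. This preserves $L$. The squared row norms become $\frac12(\|z_1\|^2+\|z_2\|^2)\pm b(\phi)$, where
$$b(\phi)=\tfrac12(\|z_1\|^2-\|z_2\|^2)\cos2\phi+\langle z_1,z_2\rangle\sin2\phi.$$
The sum of the two norms is strictly decreasing in $|b|$. So $|b|$ has a local maximum at $0$, which forces $\langle z_1,z_2\rangle=0$. The live units therefore give a thin SVD $L=UDV^T$, and $J=F(L)$.

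Let $\mathcal Y$ be the compact convex set of matrices with $y_j=\lambda(h_j-l_j)/\|h_j-l_j\|$ when $h_j\ne l_j$, and $\|y_j\|\le\lambda$ otherwise. Put $\Delta_0=P^\perp\Delta(I-VV^T)$. The directional derivative of the nuclear norm is $\langle UV^T,\Delta\rangle+\|\Delta_0\|_*$ (Watson, 1992), so
$$F'(L;\Delta)=\|\Delta_0\|_*+\max_{Y\in\mathcal Y}\langle UV^T-Y,\Delta\rangle.$$

Suppose $\operatorname{rank}\Delta_0\le k-\operatorname{rank}L$. Using an SVD, write $\Delta_0=U_1X_1$, where $[U,U_1]$ has $k$ orthonormal columns and the row norms of $X_1$ sum to $\|\Delta_0\|_*$. Put $T=P^\perp\Delta VD^{-1}$ and $\Omega=TU^T-UT^T$. For $s\ge0$ consider the configurations
$$W_s^T=e^{s\Omega}[U,U_1],\qquad Z_s=\begin{bmatrix}DV^T+sU^T\Delta\\ sX_1\end{bmatrix}.$$
At $s=0$ this is the given configuration with its dead units redirected. The output is $L+s\Delta+O(s^2)$, and the cost is $F(L)+sF'(L;\Delta)+o(s)$. Stability gives $F'(L;\Delta)\ge0$, which proves (i).

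In particular $F'(L;\cdot)\ge0$ on the linear space $\{\Delta:\Delta_0=0\}$. By separation, the projection of $UV^T-\mathcal Y$ onto this space contains $0$. So some $Y\in\mathcal Y$ satisfies $U^TY=V^T$ and $YV=U$. Then $\Sigma Y=L$ and $YY^TU=U$, which gives (ii) with $\tau_j=\|h_j-l_j\|/\lambda$. □

**Lemma 2.** Suppose (4) holds, $\operatorname{rank}\Sigma=k$, and the vectors $Py_j$ with $\|y_j\|<\lambda$ span $\mathcal U$. Then $L=\Sigma Y$ has column space $\mathcal U$ and locally minimizes $F$ among matrices of rank at most $k$. Its SVD gives a stable configuration with no dead units.

*Proof.* Write $\Sigma=UDU^T$ with $D$ positive diagonal, and put $V=Y^TU$. By (4), $V^TV=I$ and $YV=U$. Hence $L=UDV^T$ is an SVD and $Y-UV^T=P^\perp Y(I-VV^T)$.

Let $\mathcal K=\{j:\|y_j\|<\lambda\}$ and $\gamma=\min_{j\in\mathcal K}(\lambda-\|y_j\|)$. The residuals vanish on $\mathcal K$, so the subgradient inequalities give, for $\Delta=[\delta_j]$,
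$$F(L+\Delta)-F(L)\ge\gamma\sum_{j\in\mathcal K}\|\delta_j\|-\langle Y,P^\perp\Delta(I-VV^T)\rangle.$$

Let $\Delta$ be small with $\operatorname{rank}(L+\Delta)\le k$. Then $P(L+\Delta)$ has rank $k$, so $P^\perp\Delta=T(L+\Delta)$ for some $T=P^\perp TP$. Since $L(I-VV^T)=0$, the inner product is at most $\|Y\|_F\|T\|\|\Delta\|_F$.

The columns $l_j$ with $j\in\mathcal K$ span $\mathcal U$. So for small $\Delta$,
$$\sum_{j\in\mathcal K}\|\delta_j\|\ge\sum_{j\in\mathcal K}\|T(l_j+\delta_j)\|\ge c\|T\|,$$
with $c>0$ independent of $\Delta$. Hence $F(L+\Delta)\ge F(L)$ for small $\Delta$. The last claim follows from $J\ge F$. □

We also need a variant of Theorem 1 for general $\lambda$.

**Lemma 3.** Let $H=[H_0,H_1]$ after reordering columns. Suppose the columns of $H_0$ span $\mathcal A$ and have leverages within $H_0$ below $\lambda^2$, and $H_1$ has fewer than $1/\lambda^2$ columns. Then every minimizer of $F$ has column space $\mathcal A$, and every global minimizer of $J$ recovers $\mathcal A$.

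*Proof.* Let $L=[L_0,L_1]$ minimize $F$. Let $\Pi$ project onto the row space of $H_0$, so that the leverages are the $\Pi_{jj}$. Then
$$\|L\|_*\ge\|[L_0\Pi,L_1]\|_*\ge\|[H_0,L_1]\|_*-\sum_{j\text{ in }H_0}\sqrt{\Pi_{jj}}\,\|h_j-l_j\|.$$
If $L_0\ne H_0$, this gives $F([H_0,L_1])<F(L)$. So $L_0=H_0$ and $\mathcal A\subseteq\mathcal U$.

Lemma 1 with $k=d$ supplies a solution of (4). Suppose $0\ne u\in\mathcal U\cap\mathcal A^\perp$, and put $z=\Sigma u\ne0$. On the columns of $H_0$ we have $\langle z,y_j\rangle=\langle u,l_j\rangle=0$. Hence $\|z\|^2=z^TYY^Tz<\|z\|^2$, a contradiction.

Finally, $\min J=\min F$ because $k\ge r$, and $J\ge F$ gives the claim for $J$. □

### A.2 Proof of Theorem 2

(a) Take a stable configuration and the solution of (4) from Lemma 1. Let $Q$ project onto the orthogonal complement of the column space of $H$. Then $Q\Sigma y_j=-\tau_jQy_j$ for all $j$, so
$$Q\Sigma Q=QYY^T\Sigma Q=-\sum_j\tau_j(Qy_j)(Qy_j)^T\preceq0.$$
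Thus $Q\Sigma=0$. Since $F((I-Q)L')\le F(L')$ for all $L'$, some minimizer $L^\circ$ of $F$ has $QL^\circ=0$. Therefore
$$\operatorname{rank}P^\perp(L^\circ-L)\le\operatorname{rank}H-\operatorname{rank}L\le k-\operatorname{rank}L.$$
Lemma 1(i) and convexity give $F(L^\circ)\ge F(L)$.

(b) First let $r=2$, so that $k=p+1$ with $p\le m$. Take orthonormal vectors $u_0,\dots,u_p,w$ and a small $\delta>0$. Define
$$\sigma_i=\delta^{2i},\qquad\Sigma=\sum_i\sigma_iu_iu_i^T,\qquad x=\sum_i\sqrt{\sigma_i}\,u_i,\qquad\mathcal A=\operatorname{span}(x,w),$$
$$b_i=2\sqrt{\sigma_i}\,(\Sigma+\sigma_iI)^{-1}x,\qquad b_*=\delta\,\Sigma^+x/\|\Sigma^+x\|.$$
The $l$-th coordinate of $b_i$ is $2\sqrt{\sigma_i\sigma_l}/(\sigma_i+\sigma_l)>0$, so $b_i\to u_i$ as $\delta\to0$. Let $S=\kappa^2(b_*b_*^T+\sum_ib_ib_i^T)$, with $\kappa>0$ chosen so that $\|S\|=1$. Then $S\to P$, and we fix $\delta$ with $\|P-S\|<\lambda^2$.

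For a large integer $N$, define the data by $h_j=(\Sigma+\tau_jI)y_j$, using three kinds of columns.

- **Clean, not fitted.** For each $i$ and each sign, take $N$ columns with $\tau_j=\sigma_i$ and $y_j=\kappa b_i/\sqrt{2N}\pm c_iw$. Here $c_i>0$ is chosen so that $\|y_j\|=\lambda$.
- **Clean, fitted.** Take $N$ columns with $\tau_j=0$ and $y_j=\kappa b_*/\sqrt N$.
- **Poisoned.** By the Perron–Frobenius theorem, the kernel of $P-S\succeq0$ within $\mathcal U$ is spanned by one vector $v$ with positive coordinates. The spectral decomposition writes $P-S$ as a sum of $p$ terms $y_jy_j^T$ with $\|y_j\|<\lambda$. Take these with $\tau_j=0$. To obtain $m$ columns, replace one $y_j$ by $m-p+1$ copies of $y_j/\sqrt{m-p+1}$.

The clean columns span $\mathcal A$. The cross terms involving $w$ cancel, so $YY^TP=S+(P-S)=P$ and (4) holds. The poisoned $y_j$ span $\mathcal U\cap v^\perp$, and $\langle b_*,v\rangle>0$. So Lemma 2 gives a stable configuration with column space $\mathcal U\perp w$.

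For $r>2$, add $r-2$ new orthonormal directions $u$ to both $\mathcal A$ and $\mathcal U$. For each, set $\Sigma u=u$ and add $N$ clean columns $h_j=y_j=u/\sqrt N$ with $\tau_j=0$. Lemma 2 still applies.

Every clean column occurs $N$ times, so its leverage is at most $1/N$. Thus $\beta\mu r\le m/N$, and Lemma 3 applies for large $N$. The stable configuration is therefore a trap. □

### A.3 Proof of Theorem 3

**Lemma 4.** (Range of the residuals) Suppose (4) holds and $YY^T$ has at least $r+p$ eigenvalues that are at least $1$. Let $\tau_-,\tau_+>0$ satisfy
$$\lambda^2\big(m+\#\{j\in\mathcal I:\tau_j<\tau_-\}\big)\le\frac p2,\qquad\lambda^2\big(m+\#\{j\in\mathcal I:\tau_j>\tau_+\}\big)\le\frac12.$$
Then $m\lambda^2\ge p\sqrt{\tau_-/(8\tau_+)}$.

*Proof.* Let $Q$ project onto $\mathcal A^\perp$, and define
$$B=\Sigma Q,\qquad q_j=Qy_j,\qquad G=\sum_{j\in\mathcal O}y_jy_j^T,\qquad M=\sum_{j\in\mathcal I}\tau_jq_jq_j^T.$$
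We bound $\operatorname{tr}M^{1/2}$ from both sides.

For clean $j$, the identity $Qh_j=0$ reads $B^Ty_j=-\tau_jq_j$. Since $YY^TB=B$,
$$0\preceq Q\Sigma Q=QYY^TB=QGB-M.\tag{5}$$
Also $B^TB=\sum_jB^Ty_jy_j^TB$. The poisoned columns and the clean columns with $\tau_j>\tau_+$ together contribute at most $\frac12B^TB$. The rest contribute at most $\tau_+M$. So $B^TB\preceq2\tau_+M$. Writing $M^{-1/2}$ for the pseudoinverse of $M^{1/2}$, we get $\|BM^{-1/2}\|\le\sqrt{2\tau_+}$. By (5),
$$\operatorname{tr}M^{1/2}\le\operatorname{tr}(QGBM^{-1/2})\le\sqrt{2\tau_+}\operatorname{tr}G\le\sqrt{2\tau_+}\,m\lambda^2.\tag{6}$$

The eigenvectors of $YY^T$ with eigenvalue at least $1$ span a space that meets $\mathcal A^\perp$ in dimension at least $p$. Let $N$ have $p$ orthonormal columns in this intersection, so that $N^TYY^TN\succeq I$. Let $R$ be the sum of $N^Ty_jy_j^TN$ over the poisoned columns and the clean columns with $\tau_j<\tau_-$. Then $\operatorname{tr}R\le p/2$ and $N^TMN\succeq\tau_-(I-R)$.

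By eigenvalue interlacing, and since $\sqrt{\max(1-x,0)}\ge1-x$ for $x\ge0$,
$$\operatorname{tr}M^{1/2}\ge\operatorname{tr}(N^TMN)^{1/2}\ge\sqrt{\tau_-}\,(p-\operatorname{tr}R)\ge\sqrt{\tau_-}\,p/2.$$
Comparing with (6) proves the lemma. □

**Properties of the sample.** Put $\eta=1/(100\Lambda^2)$. With probability at least $1-O(\Lambda^8/n)$, the following hold for all $t\ge0$ and all matrices $K$ with $r$ columns and $\|K\|_F=1$.

- (G1) At most $(2t+\eta)n$ clean indices have $\|Kg_j\|\le t$.
- (G2) At most $(2e^{-t^2/4}+\eta)n$ have $\|Kg_j\|>t$.
- (G3) At most $2\eta n$ have $\|g_j\|>\Lambda/70$.

To see this, note that $X=\|Kg\|^2$ is a convex combination of independent $\chi_1^2$ variables. Hence $\mathbb Ee^{-sX/2}\le(1+s)^{-1/2}$ for $s\ge0$, and $\mathbb Ee^{X/4}\le\sqrt2$. Markov's inequality, with $s=t^{-2}$, gives the population bounds $2t$ and $2e^{-t^2/4}$. Likewise $\Pr(\|g\|>\Lambda/70)\le2^{r/2}e^{-\Lambda^2/19600}\le\eta$.

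The sets $\{g:\|Kg\|\le t\}$ have VC dimension $O(r^2)$. The largest deviation of their empirical frequencies therefore has mean $O(r/\sqrt n)$ (Vershynin, 2018, Section 8.3), and it has variance at most $1/n$ by the Efron–Stein inequality. It exceeds $\eta$ with probability $O(r^2/(n\eta^2))=O(\Lambda^8/n)$.

Applying (G1) to a single row $K$ with $t=1/8$ gives
$$\sum_{j\in\mathcal K}g_jg_j^T\succeq\frac n{300}I\qquad\text{for all }\mathcal K\subseteq\mathcal I\text{ with }|\mathcal K|\ge n/2.\tag{7}$$

**Global minimizers.** Let $H_0$ consist of the clean columns with $\|g_j\|\le\Lambda/70$. By (G3) and (7), they span $\mathcal A$ and have leverages at most $300\lambda^2/4900$. At most $m+0.02/\lambda^2$ columns remain. So Lemma 3 applies whenever $m\lambda^2\le1/2$.

**Stable configurations.** Take a stable configuration and the solution of (4) from Lemma 1. If $\mathcal A\subseteq\mathcal U$, any minimizer $L^\circ$ of $F$ has $P^\perp(L^\circ-L)=0$. Lemma 1(i) and convexity then show that $L$ minimizes $F$, and we are done.

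Suppose instead that $\rho=\|P^\perp\Gamma\|_F>0$. For clean $j$, put $\rho_j=\|P^\perp h_j\|=\tau_j\|P^\perp y_j\|$. Then
$$\rho_j\le\lambda\tau_j,\qquad\text{and}\qquad\lambda\tau_j\le2\rho_j\ \text{ if }\|Py_j\|\le\lambda/2.\tag{8}$$
Properties (G1) and (G2) apply to $\rho_j/\rho$. We verify the three hypotheses of Lemma 4.

*Step 1: eigenvalues.* By (G1) with $t=0$, at least $n/2$ clean columns have $\tau_j>0$. Their vectors $y_j$ have norm $\lambda$ and lie in $\mathcal A+\mathcal U$, which has dimension at most $3r$. So some unit vector $w$ satisfies
$$\sum_{j:\tau_j>0}\langle w,y_j\rangle^2\ge\frac{\Lambda^2}{6r}>1.$$
Put $x_j=\langle w,y_j\rangle$ if $\tau_j>0$, and $x_j=0$ otherwise. Then $F'(L;wx^T)\le\|x\|-\|x\|^2<0$, so Lemma 1(i) forces $\operatorname{rank}L=k$. Now $YY^T$ is the identity on $\mathcal U$ and has norm greater than $1$. It therefore has at least $k+1=r+p$ eigenvalues that are at least $1$.

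*Step 2: small residuals.* Let $\tau_-=p\rho/(10\Lambda^2\lambda)$. By (8) and (G1),
$$\lambda^2\big(m+\#\{j\in\mathcal I:\tau_j<\tau_-\}\big)\le\tfrac14+\tfrac p5+0.01\le\tfrac p2.$$

*Step 3: large residuals.* Let $\mathcal K=\{j\in\mathcal I:\rho_j\le4\rho,\ \|Py_j\|\le\lambda/2\}$. Since $\sum_j\|Py_j\|^2=k$, this set omits at most a fraction $2e^{-4}+\eta+4k/\Lambda^2\le1/2$ of $\mathcal I$. By (8), $\tau_j\le\bar\tau:=8\rho/\lambda$ on $\mathcal K$.

Put $E=(\Sigma+\bar\tau I)^{-1}P\Gamma$. By (4), the matrix with columns $Eg_j$, $j\in\mathcal K$, equals
$$(\Sigma+\bar\tau I)^{-1}\big(\Sigma PY_{\mathcal K}+PY_{\mathcal K}\operatorname{diag}(\tau_j)_{j\in\mathcal K}\big).$$
Its norm is at most $2$, because $\|PY\|=1$. So (7) gives $\|E\|\le35/\sqrt n$.

Now consider any clean $j$ with $\tau_j>\bar\tau$ and $\|g_j\|\le\Lambda/70$. Then
$$\|Py_j\|=\|(\Sigma+\tau_jI)^{-1}Ph_j\|\le\|Eg_j\|\le\lambda/2,$$
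so $\lambda\tau_j\le2\rho_j$ by (8). Let $\tau_+=\bar\tau\sqrt{\log\Lambda}$. A clean column with $\tau_j>\tau_+$ must therefore have $\|g_j\|>\Lambda/70$ or $\rho_j>4\rho\sqrt{\log\Lambda}$. By (G2) and (G3) there are at most $4\eta n$ such columns, and $\lambda^2(m+4\eta n)\le0.29$.

Lemma 4 now yields
$$\beta\Lambda^2\ge\frac{p^{3/2}}{\sqrt{640}\,\Lambda(\log\Lambda)^{1/4}}.$$
Since $\sqrt{640}<26$, this contradicts the hypothesis. □

### A.4 Proof of Theorem 4

We may assume $n\ge\Lambda^{10}$, since otherwise there is nothing to prove. The claim about global minimizers was shown in Appendix A.3. It remains to construct a solution of (4) to which Lemma 2 applies. Put
$$\vartheta=500\sqrt p/\Lambda^2,\qquad\varepsilon=16\Lambda\vartheta\log\Lambda.$$
Then $\vartheta\sqrt p\le1/2$, and the hypothesis reads $8p\varepsilon\le m\lambda^2\le1/2$.

*Step 1: the subspace.* After scaling the data and rotating $g$, a clean column has the form $h=\sum_{i=1}^rs_ig_ie_i$, with orthonormal $e_i$ and $s_i\ge s_r=1$. In Steps 1–4, $g_i$ denotes a coordinate of one Gaussian vector.

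Choose orthonormal $f_1,\dots,f_p\in\mathcal A^\perp$. For $i\le p$, choose an acute angle $\theta_i$ with $\sin\theta_i=\vartheta/s_i$, and put
$$u_i=\cos\theta_i\,e_i+\sin\theta_i\,f_i,\qquad u_i'=\sin\theta_i\,e_i-\cos\theta_i\,f_i.$$
For $p<i<r$, put $u_i=e_i$. Since $p\le r-1$, these are $k$ orthonormal vectors orthogonal to $e_r$. Let them be the columns of $U$, with span $\mathcal U$ and projector $P$. For some constants $c_i\ge1/2$,
$$h=\sum_{i<r}c_ig_iu_i+\vartheta\sum_{i\le p}g_iu_i'+g_re_r.$$

*Step 2: the singular values.* For nonnegative parameters $\sigma=(\sigma_i,\sigma_i')$, let $\bar\Sigma=\sum\sigma_iu_iu_i^T+\sum\sigma_i'u_i'u_i'^T$. When $g_r\ne0$, there is a unique $t>0$ for which $\xi=(\bar\Sigma+tI)^{-1}h$ has norm $\Lambda$. Its coordinates along $u_i$, $u_i'$ and $e_r$ are
$$\xi_i=\frac{c_ig_i}{\sigma_i+t},\qquad\xi_i'=\frac{\vartheta g_i}{\sigma_i'+t},\qquad\xi_r=\frac{g_r}t.$$
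This $\xi$ is the unique maximizer of $\langle\xi,h\rangle-\frac12\xi^T\bar\Sigma\xi$ over $\|\xi\|\le\Lambda$. Let $\varphi(\sigma)\ge0$ be the expected maximum. By Danskin's theorem and bounded convergence, its partial derivatives are $-\frac12\mathbb E\xi_i^2$ and $-\frac12\mathbb E\xi_i'^2$, taken one-sided at the boundary.

Put $w_i=1-2\varepsilon$ for $i\le p$, and $w_i=1-\varepsilon/r$ for $p<i<r$. Choose $\sigma\ge0$ to minimize the continuous coercive function $2\varphi(\sigma)+\sum_{i<r}w_i\sigma_i+\sum_{i\le p}w_i\sigma_i'$. Then
$$\mathbb E\xi_i^2\le w_i,\qquad\mathbb E\xi_i'^2\le w_i,\tag{9}$$
with equality whenever the corresponding parameter is positive.

*Step 3: all parameters are positive.* By (9), $\mathbb E\|P\xi\|^2\le2r$. So with probability at least $0.9$ we have $|\xi_r|\ge\Lambda/2$, that is, $t\le2|g_r|/\Lambda$. Recall that $\Pr(|g_i|\ge1)>0.31$ and $\Pr(|g_r|>2)<0.05$. For each $i<r$, the event $\{|g_i|\ge1,\ t\le4/\Lambda\}$ thus has probability at least $1/9$. Then (9) gives $\sigma_i\ge c_i/3-4/\Lambda\ge c_i/4$. In particular,
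$$|\xi_i|\le4|g_i|\qquad(i<r).\tag{10}$$

Suppose $\sigma_i'=0$ for some $i\le p$. Consider the event
$$|g_i|\ge1,\qquad\sum_{l\le p}g_l^2\le10p,\qquad\sum_{l<r}g_l^2\le10r,\qquad|g_r|\le\vartheta\sqrt p.$$
The first three conditions hold together with probability at least $0.1$. The last is independent of them and has probability at least $\vartheta\sqrt p/2$.

On this event, (10) gives $\sum_{l<r}\xi_l^2\le160r\le\Lambda^2/2$. The remaining coordinates then give $\Lambda^2/2\le11p\vartheta^2/t^2$, so $\xi_i'^2\ge\vartheta^2/t^2\ge\Lambda^2/(22p)$. Therefore
$$\mathbb E\xi_i'^2\ge\frac{\vartheta\sqrt p}{20}\cdot\frac{\Lambda^2}{22p}=\frac{500}{440}>1,$$
contradicting (9). So $\bar\Sigma$ has range $\mathcal U$, and equality holds throughout (9).

*Step 4: second moments.* Let $S=\mathbb E\xi\xi^T$. The number $t$ depends only on the $|g_l|$. By sign symmetry, the only nonzero off-diagonal entries of $S$ are the $\mathbb E\xi_i\xi_i'$. Since $t\ge|g_r|/\Lambda$ and $\|\xi\|=\Lambda$,
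$$|\xi_i'|\le\Lambda(1+|g_i|)\min\{1,\vartheta/|g_r|\}.$$
The density of $|g_r|$ is at most $1$, so $\mathbb E\min\{1,\vartheta/|g_r|\}\le\vartheta(2+\log(1/\vartheta))$. Together with (10), this gives
$$|\mathbb E\xi_i\xi_i'|\le8\Lambda\vartheta\,(2+\log(1/\vartheta))\le\varepsilon.$$
Consequently,
$$P^\perp SU=0,\qquad I-U^TSU\succeq\frac\varepsilon rI,\qquad\operatorname{tr}(I-U^TSU)\le5p\varepsilon.\tag{11}$$

*Step 5: the poisoned columns.* Set $\Sigma=\sqrt n\,\bar\Sigma$. For clean $j$, set $y_j=\xi(h_j)/\sqrt n$ and $\tau_j=\sqrt n\,t(h_j)>0$. These satisfy the first two conditions in (4).

Let $\hat S=\sum_{j\in\mathcal I}y_jy_j^T$. Then $\mathbb E\|\hat S-S\|_F^2\le\Lambda^4/n$. Since $\varepsilon\ge1/\Lambda$ and $2r\le\Lambda^2$, we have $\|\hat S-S\|_F\le\varepsilon/(2r)$ with probability at least $1-\Lambda^{10}/n$. On this event, put $R=I-U^T\hat SU$ and $X=-P^\perp\hat SU$. By (11),
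$$R\succeq\frac\varepsilon{2r}I,\qquad\operatorname{tr}R\le6p\varepsilon,\qquad\|X\|_F\le\frac\varepsilon{2r}.$$
So $B=UR^{1/2}+XR^{-1/2}$ satisfies
$$\|B\|_F^2\le7p\varepsilon,\qquad BB^TU=UR+X=U-\hat SU.$$

Replace each column $b_i$ of $B$ by $m_i$ copies of $b_i/\sqrt{m_i}$, where the integers $m_i>\|b_i\|^2/\lambda^2$ sum to $m$. This is possible because $n\ge\Lambda^{10}$ gives
$$k+7p\varepsilon/\lambda^2\le8p\varepsilon/\lambda^2\le m.$$
Use these vectors as the $y_j$ for $j\in\mathcal O$, with $\tau_j=0$ and $h_j=\Sigma y_j$.

Now $YY^TU=(\hat S+BB^T)U=U$, so (4) holds. The poisoned $y_j$ have norm below $\lambda$, and their projections span $\mathcal U$ because $PB=UR^{1/2}$. Lemma 2 gives a stable configuration with column space $\mathcal U\perp e_r$. Its residuals vanish exactly on the poisoned columns. It does not recover $\mathcal A$, so it is a trap. □
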